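# Thread Assignment and Resource Allocation on Heterogeneous Servers: A Trichotomy for Leontief Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cluster scheduler must choose a server for every thread and divide each server's resources among its threads. Lai et al. formalized this as the *assign and allocate (AA)* problem. They gave a 0.828 approximation for concave utilities, identical servers and one resource, gave a heuristic for several resources, and left heterogeneous servers open. We treat both extensions together for concave Leontief utilities, where a thread consumes resources in fixed proportions and earns a concave function of its rate. Server capacities are arbitrary. With two resources we give a polynomial time approximation scheme. With three resources we give a quasi-polynomial time scheme, and prove that quasi-polynomial time is necessary under the Exponential Time Hypothesis. With four or more resources we prove that the problem is APX-hard. The Leontief assumption cannot be dropped, since for general concave utilities we prove APX-hardness with two resources. Both schemes extend to nonconcave Leontief utilities if capacities may be exceeded by a factor $1+\epsilon$.

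## I. Introduction

We study how to run threads on servers that offer several types of resources in different amounts. Each thread is placed on one server, receives a share of that server's resources, and earns a utility that depends on this share. The goal is to maximize the total utility. This is the AA problem of Lai et al. [1], whose guarantees cover identical servers with one resource.

Real clusters have several resources, such as processing, memory and bandwidth, and their servers differ in shape as well as size. A thread that fills one server's memory may fill another's bandwidth and be negligible on a third. The standard model for such clusters uses *Leontief* utilities [2], [3], in which each thread needs the resources in its own fixed proportions. We ask for which numbers $d$ of resources a nearly optimal assignment can be computed efficiently in this model.

For $n$ threads and $m$ servers with arbitrary capacities, we prove the following.

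1. For $d\le2$ and concave Leontief utilities, there is a deterministic polynomial time approximation scheme (PTAS).
2. For $d=3$ and concave Leontief utilities, there is a deterministic $1-\epsilon$ approximation running in time $(n+m)^{(\log n/\epsilon)^{O(1)}}$ times a polynomial in the input length $N$.
3. For $d=3$, the Exponential Time Hypothesis (ETH) implies that some constant ratio cannot be achieved in time $N^{O((\log N)^{1-\delta})}$ for any $\delta\in(0,1]$. In particular there is no PTAS.
4. For $d\ge4$, some constant ratio is NP-hard to achieve. The same holds for $d=2$ if a utility may be a sum of two concave Leontief functions.

The thresholds have a geometric cause. On a logarithmic scale, the servers that can run a thread lie in an orthant. If a server lies deep inside this orthant, the thread runs there almost for free. All contested placements therefore lie near a staircase surface of dimension $d-1$. For $d=2$ this surface is a path. For $d=3$ it is a plane, and we can use separators once the congested placements have been rerouted. For $d=4$ it can encode an arbitrary graph.

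The surface has thickness about $\log n$, because many small threads can add up to a large one. This thickness causes our quasi-polynomial running time. The lower bound shows that the effect is real: the *number* of threads in a group can play the part of a fourth resource.

Section II reviews earlier work and Section III gives the model. Section IV proves the lower bounds. Sections V and VI give the schemes for three and two resources, and Section VII concludes.

## II. Related Works

For one resource, AA is a multiple-choice multiple knapsack problem. Chekuri and Khanna [4] gave a PTAS for multiple knapsack, and Fairstein et al. [5] gave a randomized PTAS for the multiple-choice version with arbitrary capacities. So the case $d=1$ is essentially known.

For a fixed number of resources, makespan schemes are known for identical machines [6] and for a constant number of machine types [7]. With arbitrary servers and fixed $d$, the separable assignment framework of Fleischer et al. [8] gives the ratio $1-1/e-\epsilon$. Cohen et al. [9] improved this ratio for indivisible items in identical two-dimensional bins. We know of no earlier approximation scheme for AA with $d\ge2$ and arbitrary capacities.

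The closest classification concerns makespan with a processing time matrix of low rank. Bhaskara et al. [10] gave a quasi-polynomial scheme for rank two and proved APX-hardness for rank four. Chen et al. [11] extended the hardness to rank three. There, each machine has one load and every job must be scheduled. Here, each server has $d$ separate capacities and the objective is a sum.

We borrow several ideas. Using widely separated scales as addresses comes from [10], and our switch threads follow the budgeted allocation gadget of Chakrabarty and Goel [12]. The link between three-dimensional orders and planarity goes back to Schnyder [13]. Recursing on a guessed geometric separator is due to Adamaszek and Wiese [14], and our rounding to quantiles is a form of linear grouping [15].

## III. Model

There are $m$ servers, $n\ge2$ threads and $d$ resources. Server $j$ has capacity $C_j\in\mathbb Q_{>0}^d$. Thread $i$ has a nonnegative, nondecreasing utility function $f_i$ on $\mathbb R_{\ge0}^d$. An *assignment* gives each thread a server and a bundle of resources, so that the bundles on server $j$ sum to at most $C_j$. Let $\mathrm{OPT}$ be the supremum of the total utility. We say an assignment has *overload* $\rho$ if it respects the capacities $\rho C_j$ instead. For vectors, $x\le y$ and $x<y$ mean that the inequality holds in every coordinate.

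A utility is *Leontief* if
$$f_i(x)=\varphi_i\big(\min_k x_k/a_{ik}\big)$$
for a demand vector $a_i\in\mathbb Q_{>0}^d$ and a nondecreasing function $\varphi_i\ge0$. We may then assume that the thread receives a bundle $ta_i$, and we call $t$ its *rate*. The utility is concave if $\varphi_i$ is. It is *capped*, with *value* $v_i$, if $\varphi_i(t)=v_i\min(t,1)$. For $d=1$ every utility is Leontief.

The input lists the threads and servers one by one, with numbers in binary, and has length $N$. Each $\varphi_i$ takes rational values at rational points and can be evaluated there in polynomial time. We use ETH in the form that 3SAT with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ [16].

## IV. Hardness of the Problem

**Theorem IV.1.** *There is a constant $\epsilon_0>0$ for which the following hold.*

*(a) Under ETH, for every $\delta\in(0,1]$, AA with three resources and capped Leontief utilities has no $1-\epsilon_0$ approximation running in time $N^{O((\log N)^{1-\delta})}$.*

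*(b) For every $d\ge4$, a $1-\epsilon_0$ approximation for capped Leontief utilities is NP-hard.*

*(c) For $d=2$, a $1-\epsilon_0$ approximation is NP-hard when each utility is a sum of at most two capped Leontief functions.*

We use the following consequence of Dinur's quasi-linear PCP theorem [17] and the linear size reductions of Papadimitriou and Yannakakis [18].

**Fact IV.2.** *There are constants $\Delta\ge2$ and $\gamma>0$ and a polynomial time reduction that maps a 3SAT formula with $\nu$ clauses to an integer $K$ and a 2-CNF formula with $c\le\nu(\log\nu)^{O(1)}$ clauses. Every variable occurs in between one and $\Delta$ clauses. The minimum number $K^*$ of violated clauses is at most $K$ if the 3SAT formula is satisfiable, and at least $K+\gamma c$ otherwise.*

*Proof of Theorem IV.1.* We may assume that $c$ is large. We may also assume that each clause has two distinct variables, since a unit clause $\ell$ can be replaced by $\ell\vee y$ and $\ell\vee\neg y$ with $y$ new.

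*Labelling the clauses.* Replace each clause $\ell\vee\ell'$ by $\ell\vee y$ and $\ell'\vee\neg y$, with $y$ new. Call these new variables *right* and all others *left*. These changes preserve $K^*$. We keep the names $c,\Delta,\gamma$ for the new parameters.

Colour the left variables with $\Delta+1$ colours so that the two neighbours of each right variable get different colours. Split the colour classes into $O(\sqrt c)$ blocks of size at most $\lceil\sqrt c\rceil$. Say that two right variables conflict if they have neighbours in a common block. Each conflicts with $O(\sqrt c)$ others, so greedy colouring splits the right variables into $O(\sqrt c)$ conflict-free blocks.

Each clause $e$ now has a left block $l_e$ and a right block $r_e$ in $\{1,\dots,s\}$, where $s=O(\sqrt c)$. Distinct clauses have distinct pairs $(l_e,r_e)$. Put
$$z_e=2l_e-r_e,\qquad w_e=2r_e-l_e.$$
Since $2z_e+w_e=3l_e$ and $z_e+2w_e=3r_e$, for $e'\ne e$ we have
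$$l_{e'}\le l_e\ \text{ or }\ r_{e'}\le r_e\quad\Longrightarrow\quad z_{e'}<z_e\ \text{ or }\ w_{e'}<w_e.\tag{1}$$

List the left variables by increasing block number, followed by the right variables by decreasing block number. In this order, give the literals *positions* $1,2,\dots$, with the two literals of each variable consecutive.

*The instance for (a).* Let
$$\omega=c^2,\quad H=\Delta\omega^{2s+1},\quad\Omega=\Delta\omega^{6s+1},\quad\mu_e=\omega^{3(l_e-r_e+s)}.$$
Then $1\le\mu_e\le\omega^{6s}$ and $\omega^{z_e}/\mu_e=\omega^{w_e-3s}$. Create the following servers and capped threads.

| Object | Copies | Capacity or demand | Value |
|---|---|---|---|
| Server of the literal at position $p$ | 1 | $(\Delta\Omega^p,\Delta\Omega^{-p},H)$ | |
| Server of clause $e$, with positions $p<p'$ | $\mu_e$ | $(\Omega^{p'},\Omega^{-p},\omega^{z_e})/\mu_e$ | |
| Switch thread of the variable at $p,p+1$ | 1 | $(\Delta\Omega^p,\Delta\Omega^{-p-1},H)$ | $\Delta$ |
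| Thread of clause $e$, for each of its two positions $p$ | $\mu_e$ | $(\Omega^p,\Omega^{-p},\omega^{z_e})/\mu_e$ | $1/\mu_e$ |

Let $T=O(c)$ be the total value of all threads. We show that
$$T-K^*\le\mathrm{OPT}\le T-K^*+2.\tag{2}$$

For the lower bound, take an optimal truth assignment. Run each switch on the server of its false literal. For a satisfied clause, run the threads of one true literal on that literal's server, and the other $\mu_e$ threads on the clause's servers, one on each. For a violated clause, run $\mu_e$ of its threads on its servers and give the rest nothing. All running threads can have rate 1, so the utility is $T-K^*$.

For the upper bound, call a switch *at home* on the two servers of its variable. Call a clause thread at home on its literal's server and on its clause's servers. We first bound the utility earned away from home.

- A switch has rate at most $1/\omega$. On a literal server this is forced by resource 1 or 2, and on a clause server by resource 3.
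- A clause thread with position $p$ has rate at most $\Delta\omega^{6s}/\Omega=1/\omega$ on another literal's server. The same holds on a server of a clause whose interval of positions does not contain $p$.
- It remains to consider a thread of $e$ on a server of $e'\ne e$ whose interval contains $p$. By the ordering of positions, $l_{e'}\le l_e$ or $r_{e'}\le r_e$, so (1) applies. If $w_{e'}<w_e$, resource 3 limits the rate to $1/\omega$. Otherwise $z_{e'}<z_e$. The servers of $e'$ together hold $\omega^{z_{e'}}$ units of resource 3, and threads of $e$ earn at most $\omega^{-z_e}$ per unit. So all threads of $e$ together earn at most $1/\omega$ on these servers.

The utility earned away from home is thus at most $(T+c^2)/\omega\le2$.

For each variable, declare false the literal whose server holds its switch, choosing arbitrarily if the switch is away from home. Threads at home on a false literal's server earn at most $\Delta$ in total. To see this, use resource 1 if it is the variable's first server and resource 2 if it is the second. Elsewhere, the threads of a satisfied clause earn at most 2. The threads of a violated clause have only the clause's own servers left as a home, where resource 3 limits them to a total of 1. This proves (2).

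Since $T=O(c)$, a $1-\epsilon_0$ approximation decides the 3SAT instance when $\epsilon_0$ is a small enough constant. The instance has length $N=2^{O(\sqrt c\log c)}$ and is built in time polynomial in $N$. The running time in (a) is $2^{O((\log N)^{2-\delta})}=2^{o(\nu)}$, which contradicts ETH.

*Part (b).* Set every $\mu_e=1$ and add a fourth resource. Its entry is $\omega^{w_e}$ for the server and threads of clause $e$, and $H$ for literal servers and switches. By (1) and the cases above, every thread away from home has rate at most $1/\omega$. So (2) still holds, and the instance now has polynomial length. For $d>4$, duplicate a resource.

*Part (c).* Keep the literal servers and switches, with only the first two resources. For a clause with positions $p,p'$, create one thread with utility
$$\min(1,x_1\Omega^{-p},x_2\Omega^{p})+\min(1,x_1\Omega^{-p'},x_2\Omega^{p'}).$$
Each summand is at most $1/\omega$ on a server with a different position, and a switch away from home has rate at most $1/\omega$. Apart from these terms, a false literal's server earns at most $\Delta$. Off those servers, a clause thread earns at most 1 if its clause is satisfied and 0 otherwise. Conversely, each satisfied clause can earn 1 on the server of a true literal. So (2) holds with $T$ replaced by $T-c$. ∎

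## V. Approximation Scheme for Three Resources

We first replace the instance by one whose threads and servers lie on an exact staircase surface. We then solve that instance recursively. Throughout, $1/\epsilon\ge2$ is an integer and
$$R=n/\epsilon,\qquad M=9/\epsilon.$$
Let $\Lambda$ be the set of powers of $1+\epsilon$ in $[1,(1+\epsilon)^3R^M]$, and let $\lambda=|\Lambda|=O(\epsilon^{-2}\log R)$.

### A. Discretization

**Definition V.1.** In a *lattice instance*, server $j$ has a *cell* $p_j\in\mathbb Z^d$ and a capacity $\hat C_j\in\Lambda^d$. Thread $i$ has a cell $q_i\in\mathbb Z^d$ and a list of *options* $(\alpha,u)$, with *size* $\alpha\in\Lambda^d$ and *gain* $u\in\{1,\dots,R\}$. The cells satisfy
$$\text{there are no } i,j \text{ with } q_i<p_j.\tag{3}$$
A *solution* gives some of the threads an option and a server $j$ with $q_i\le p_j$. The thread is *tight* in resource $k$ if $q_{ik}=p_{jk}$. It then uses $\alpha_k$ of that resource, and otherwise it uses none. The total use on server $j$ must be at most $\hat C_j$. The goal is to maximize the total gain.

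**Lemma V.2.** *Let $d\le3$ and let all utilities be Leontief. In polynomial time we can build $M$ lattice instances with the following property. Given, for each of them, a solution with at least $\beta\le1$ times its optimal gain and overload $\rho$, we can find an assignment with utility at least $\beta(1-2\epsilon)\mathrm{OPT}$ and overload $\rho(1+\epsilon)^3+2\epsilon$.*

*Proof.* Let $\tau_i=\max_j\min_kC_{jk}/a_{ik}$ be the highest possible rate of thread $i$, and let $b_i=\varphi_i(\tau_i/R)$. Let $U=\max_i\varphi_i(\tau_i)\le\mathrm{OPT}$. We may assume $U>0$.

For a shift $\sigma\in\{0,\dots,M-1\}$, cut the positive reals into intervals $[R^{\sigma+Mz},R^{\sigma+M(z+1)})$, indexed by $z\in\mathbb Z$. To *normalize* a number, divide it by the left end of its interval. Omit thread $i$ if, for some $k$, its *range* $[\tau_ia_{ik}/R,\ \tau_ia_{ik}R]$ contains the end of an interval. A range contains at most three powers of $R$, so each thread is omitted for at most $9=\epsilon M$ shifts.

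Let $p_{jk}$ be the index of the interval containing $C_{jk}$. Obtain $\hat C_{jk}$ by normalizing $C_{jk}$, multiplying by $(1+\epsilon)^2$ and rounding up to $\Lambda$.

For a remaining thread, let $q_{ik}$ be the index of the interval containing its range. Each rate $t=\tau_i(1+\epsilon)^{-s}\ge\tau_i/R$, for $s=0,1,\dots$, gives an option. Its size is $ta_i$, normalized and rounded up to $\Lambda$. Its gain is $\lfloor(\varphi_i(t)-b_i)R/U\rfloor$. Options of gain zero are deleted.

If $q_{ik}<p_{jk}$, then $C_{jk}>R\tau_ia_{ik}$. By the definition of $\tau_i$ this cannot hold for all $k$, which proves (3).

Take any assignment, with utility $F$. Keep the threads that are not omitted and have rate above $\tau_i/R$, and round their rates up to options. Each satisfies $q_i\le p_j$ on its server. The two roundings increase sizes by a factor of at most $(1+\epsilon)^2$, so this is a lattice solution. Averaging over shifts, some shift gives a gain $V$ with
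$$\sum_ib_i+VU/R\ge(1-\epsilon)F-\epsilon U.$$
Hence the best lattice solution over all shifts makes the left side at least $(1-2\epsilon)\mathrm{OPT}$.

Conversely, take a lattice solution with gain $V$ and overload $\rho$. Run its threads at their options' rates. Run every other thread at rate $\tau_i/R$ on a server attaining $\tau_i$. The utility is at least $\sum_ib_i+VU/R$. Tight threads use at most $\rho(1+\epsilon)^3C_{jk}$ of resource $k$ on server $j$. Every other thread uses at most $C_{jk}/R=\epsilon C_{jk}/n$. Returning the best of the $M$ assignments proves the lemma. ∎

### B. Algorithm description

Fix a lattice instance with $d=3$. We would like to split its threads and servers into two independent parts. Too many placements may cross any given split, so we let the parts exchange threads anonymously through a small number of pools.

A *pool* is labelled by a point $z\in\mathbb Z^3$ and a size $\alpha\in\Lambda^3$. A *dummy* of this pool is a fictitious thread with cell $z$, size $\alpha$ and gain 0. A real thread with $q_i\le z$ may be *sent* to the pool using an option of size $\alpha$. Such a thread can replace a dummy of the pool on any server, because it is tight only where the dummy was.

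A *subproblem* consists of a set of threads, a set of servers, a set $\Pi$ of pools, and counts $\mathrm{out}(\pi),\mathrm{in}(\pi)\le n$ for each $\pi\in\Pi$. In a solution, each thread is unused, sent to a pool, or *paired* with a server as in Definition V.1. Exactly $\mathrm{out}(\pi)$ threads are sent to $\pi$. Exactly $\mathrm{in}(\pi)$ dummies of $\pi$ are placed on the servers, and all capacities are respected. The gain counts both sent and paired threads. The original instance is the subproblem with no pools.

With $c_0$ the absolute constant of Fact V.6 below, set
$$D=\lceil\log_{4/3}(nR)\rceil+1,\quad\eta=\frac{\epsilon}{12D},\quad h=\frac2\eta\lambda^3(1+\log_2R),\quad g=\left\lceil\frac{36c_0^2h}{\eta^2}\right\rceil.$$

A *grid* is given by sets $Y_1,Y_2,Y_3$, where $Y_k$ consists of at most $g$ of the numbers $p_{jk}$. Put $Z_k=Y_k\cup(Y_k-1)$ and $Z=Z_1\times Z_2\times Z_3$. For a cell $x$, let $\bar x$ be obtained by rounding each $x_k$ up to $Z_k$, or to $\infty$ if this is impossible.

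**Algorithm 1:** $\mathrm{Solve}(\mathcal S,r)$, for a subproblem $\mathcal S$ and a depth $r$.

1. If $r=0$, return the best solution of $\mathcal S$ with no paired threads, or fail if there is none.
2. Otherwise, try every combination of the following choices.
   - Choose a grid, and create a new pool for each $(z,\alpha)\in Z\times\Lambda^3$.
   - For each new pool $\pi$, choose a number $\mathrm{out}(\pi)=\mathrm{in}(\pi)\le n$.
   - Choose $X\subseteq Z$. The threads and servers whose rounded cells lie in $X$ form $\mathcal S_1$, and the others form $\mathcal S_2$.
   - Split each count of each old and new pool between $\mathcal S_1$ and $\mathcal S_2$.
3. For each combination, call $\mathrm{Solve}(\mathcal S_1,r-1)$ and $\mathrm{Solve}(\mathcal S_2,r-1)$. If both succeed, join their solutions and replace the dummies of the new pools by the threads sent to them.
4. Return the best solution found, or fail if there is none.

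Every returned solution is feasible for $\mathcal S$. We call the algorithm on the original instance with depth $D$.

### C. Algorithm analysis

Fix a solution of a subproblem, and let $E$ be its set of thread–server pairs. A pair $e$ has a thread cell $q_e$, a server cell $p_e$, a size $\alpha_e$ and a gain $u_e$. The *weight* of a set of pairs is its total gain. Let $W>0$ be the weight of $E$. We will find a choice in step 2 that loses little and leaves at most $3W/4$ paired weight on each side.

Let $Y_k$ consist of the weighted quantiles of the numbers $p_{ek}$. That is, for $s=1,\dots,g$, it contains the least $y$ such that the pairs with $p_{ek}\le y$ weigh at least $sW/g$. This grid has two properties.

- **(G1)** The only integer that rounds to $y\in Y_k$ is $y$ itself.
- **(G2)** For $z\in Z_k\setminus Y_k$, the pairs with $\bar p_{ek}=z$ weigh at most $W/g$.

Since $Y_k$ contains the largest $p_{ek}$, all cells of pairs round to finite points. Define
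$$A_e=\bar q_e,\qquad P_e=\bar p_e,\qquad B_e=P_e-\operatorname{sign}(P_e-A_e),$$
with the sign taken coordinatewise. Then $A_e\le B_e\le P_e$.

The *kind* of $e$ is $(\alpha_e,\lfloor\log_2u_e\rfloor)$. We say that $e$ *fits* $e'$ if they have the same kind, $A_e\le p_{e'}$, and $A_{ek}=p_{e'k}$ only for resources $k$ in which $e'$ is tight. In that case a dummy of the pool $(A_e,\alpha_e)$ can take the place of the thread of $e'$.

Let $\theta=3W/g$. Call $F\subseteq E$ *thin* if, for every $e\in F$, the pairs $e'\in F$ with $A_e\le B_{e'}$ weigh at most $\theta$.

**Lemma V.3.** *Let $F$ consist of pairs of one kind. If no pair of $F$ fits any pair of $F$, itself included, then $F$ is thin.*

*Proof.* Let $e,e'\in F$ with $A_e\le B_{e'}$. By (G2), it suffices to show that $P_{e'k}=A_{ek}\notin Y_k$ for some $k$. Suppose not, and consider any $k$.

If $A_{ek}<P_{e'k}$, then $A_{ek}<p_{e'k}$, because $A_{ek}\in Z_k$. Otherwise $A_{ek}=P_{e'k}=y\in Y_k$. Then $B_{e'k}=P_{e'k}$, so $A_{e'k}=y$, and (G1) gives $q_{e'k}=p_{e'k}=y$. Thus $e$ fits $e'$, a contradiction. ∎

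The next lemma shows that everything outside a few thin sets can be routed through pools.

**Lemma V.4.** *With a loss of at most $\eta W$, we can modify the solution so that its remaining pairs form at most $h$ thin sets. The modification leaves the old pools unchanged, and sends as many threads to each new pool as it places dummies of that pool.*

*Proof.* Start with $E'=E$. Form a bipartite graph on two copies of $E'$, joining the left copy of $e$ to the right copy of $e'$ when $e$ fits $e'$. Take a maximum matching. If the unmatched left pairs weigh at most $\eta W$, stop.

Otherwise, consider a kind with $a$ pairs in $E'$, of which $b$ are unmatched on the left. By König's theorem, its graph has a vertex cover of size $a-b$. So at least $b$ pairs have neither copy in the cover, and by Lemma V.3 these pairs form a thin set. Remove this set from $E'$, for every kind, and repeat.

Gains within a kind differ by a factor of less than 2, so each round removes weight more than $\eta W/2$. There are at most $2/\eta$ rounds, and hence at most $h$ thin sets.

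When the process stops, take all threads of $E'$ off their servers. For each matching edge $(e,e')$, send the thread of $e$ to the pool $(A_e,\alpha_e)$, and put a dummy of this pool in the place of $e'$. No load increases, and only the unmatched left pairs are lost. ∎

Let $F$ be the union of the thin sets. For $e\in F$, let $S_e\subset\mathbb R^3$ be the segment from $A_e$ to $P_e$, which may be a single point. Let $G$ be the intersection graph of these segments, taking $u_e$ copies of $S_e$. A *string graph* is an intersection graph of finitely many path-connected sets in the plane. Both parts of the next lemma use $d=3$.

**Lemma V.5.** *$G$ is a string graph with at most $12h\theta W$ edges.*

*Proof.* Project along $(1,1,1)$. Suppose that distinct points $x\in S_e$ and $x'\in S_{e'}$ have the same image, say with $x<x'$. Then $A_e\le x<x'\le P_{e'}$. Rounding is monotone, so $q_e<p_{e'}$, contrary to (3). The projection thus creates no new intersections, and $G$ is a string graph.

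To count edges we use the following observation:
$$x\in S_e\cap S_{e'}\ \text{ and }\ x\ne P_{e'}\quad\Longrightarrow\quad A_e\le B_{e'}.\tag{4}$$
Indeed, $A_e\le x\le P_{e'}$, and $x_k<P_{e'k}$ whenever $A_{e'k}<P_{e'k}$. Since $A_e$ is integral, (4) follows.

For every two pairs whose segments meet, possibly the same pair twice, we charge one to the other. Fix $e$ and a thin set $F'$. We bound the weight of the pairs $e'\in F'$ charged to $e$.

*Case 1: the upper end of one segment lies on the other.* We charge $e'$ to $e$ when $P_e\in S_{e'}$. Among such $e'$ with $P_{e'}\ne P_e$, fix one, say $e''$. Applying (4) at the point $P_e$ gives $A_{e''}\le B_{e'}$ for all of them, so they weigh at most $\theta$.

Those with $P_{e'}=P_e$ have at most 8 values of $B_{e'}$. The pairs sharing one value weigh at most $\theta$, since any one of them, $e''$, has $A_{e''}\le B_{e''}=B_{e'}$. This case contributes at most $9\theta$.

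*Case 2: the segments meet, but at neither upper end.* By (4), the coordinatewise maximum $y$ of $A_e$ and $A_{e'}$ satisfies $y\le B_e$ and $y\le B_{e'}$. The point $y$ agrees with one of $A_e,A_{e'}$ in at least two of the three coordinates. We charge $e'$ to $e$ when it agrees with $A_e$ in at least two.

Then $y=y(e')$ lies on one of the three positive axis-parallel rays from $A_e$. For a fixed ray, let $e''\in F'$ be a charged pair whose point is lowest. Every charged $e'\in F'$ on this ray satisfies
$$A_{e''}\le y(e'')\le y(e')\le B_{e'},$$
so these pairs weigh at most $\theta$. This case contributes at most $3\theta$.

Summing over the thin sets, each $e$ is charged weight at most $12h\theta$. So $G$ has at most $\sum_eu_e\cdot12h\theta\le12h\theta W$ edges. ∎

**Fact V.6 (Lee [19]).** *There is a constant $c_0$ with the following property. If a string graph with vertex set $V$ has at most $L$ edges, where $L\ge1$, then $V$ has a partition $V_0,V_1,V_2$ with $|V_0|\le c_0\sqrt L$, with $|V_1|,|V_2|\le\frac23|V|$, and with no edge between $V_1$ and $V_2$.*

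**Lemma V.7.** *Suppose a subproblem has a solution with gain $\Gamma$ and paired weight $W$. For some choice in step 2, $\mathcal S_1$ and $\mathcal S_2$ have solutions of total gain at least $\Gamma-2\eta W$, whose paired weights satisfy $W_1,W_2\le\frac34W$ and $W_1+W_2\le W$.*

*Proof.* If $W=0$, take the empty grid. Otherwise take the grid above and apply Lemma V.4. If $F$ is empty, take $X=\emptyset$.

If $F$ is nonempty, then $\theta\ge1$, because $A_e\le B_e$ for each $e\in F$. Fact V.6 and Lemma V.5 give a partition of the vertices of $G$ with
$$|V_0|\le c_0\sqrt{12h\theta W}=6c_0W\sqrt{h/g}\le\eta W.$$
Discard the pairs with all their copies in $V_0$, losing at most $\eta W$. Copies of one pair are mutually adjacent, so every other pair has copies in exactly one of $V_1,V_2$. This splits the remaining pairs into $F_1$ and $F_2$, each of weight at most $\frac23W+\eta W\le\frac34W$.

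Let $X=\{A_e,P_e:e\in F_1\}$. No segment of $F_2$ meets a segment of $F_1$. So the threads and servers of $F_1$ lie in $\mathcal S_1$, and those of $F_2$ lie in $\mathcal S_2$.

In all cases, split the pool counts according to the sides on which the sent threads and the dummies' servers lie. ∎

**Lemma V.8.** *Algorithm 1 returns at least $1-\epsilon$ times the optimal gain of the lattice instance, in time $(n+m)^{(\log n/\epsilon)^{O(1)}}N^{O(1)}$.*

*Proof.* We claim that if $\mathcal S$ has a solution with gain $\Gamma$ and paired weight $W<(4/3)^r$, then $\mathrm{Solve}(\mathcal S,r)$ returns gain at least $\Gamma-2\eta rW$. For $r=0$, integrality gives $W=0$, so step 1 suffices. For $r>0$, Lemma V.7 and induction give gain at least
$$\Gamma-2\eta W-2\eta(r-1)(W_1+W_2)\ge\Gamma-2\eta rW.$$
At the root, $W=\Gamma\le nR<(4/3)^D$ and $2\eta D\le\epsilon$.

A subproblem has at most $8Dg^3\lambda^3$ pools, so each call tries $(n+m)^{O(Dg^3\lambda^3)}$ choices. In step 1, threads and servers do not interact. The best way to send threads to pools is a minimum cost flow. To place the dummies, process the servers in turn and record all attainable vectors of counts, which takes $(n+1)^{O(|\Pi|)}$ steps per server. The recursion has depth $D$, and $D,g,\lambda$ are polynomial in $\log n/\epsilon$. ∎

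### D. Solving the original problem

**Theorem V.9.** *For three resources, arbitrary servers and concave Leontief utilities, an assignment with utility at least $(1-\epsilon)\mathrm{OPT}$ can be found deterministically in time $(n+m)^{(\log n/\epsilon)^{O(1)}}N^{O(1)}$. For nonconcave Leontief utilities, the same holds with overload $1+\epsilon$.*

*Proof.* Lemmas V.2 and V.8 give utility $(1-O(\epsilon))\mathrm{OPT}$ with overload $\rho=1+O(\epsilon)$. If the $\varphi_i$ are concave, divide every rate by $\rho$. This restores feasibility, and $\varphi_i(t/\rho)\ge\varphi_i(t)/\rho$ because $\varphi_i(0)\ge0$. Rescaling $\epsilon$ completes the proof. ∎

Taking each $\varphi_i$ to be a single step, the second statement covers three-dimensional multiple knapsack with arbitrary bins enlarged by a factor $1+\epsilon$.

## VI. A Faster Algorithm for Two Resources

For $d=2$, we cut the staircase into pieces whose servers form $O(\log n)$ chains. In each chain we guess a constant amount of information, and a linear program does the rest.

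Fix a lattice instance with $d=2$. The *relative size* of an option of thread $i$ on a server $j$ with $q_i\le p_j$ is the vector $v$ with $v_k=\alpha_k/\hat C_{jk}$ in tight resources and $v_k=0$ elsewhere. By (3), $v\ne0$. The option is *admissible* on $j$ if $v\le(1,1)$.

Server $j$ is *stronger* than $j'$ if every option admissible on $j'$ is admissible on $j$, with no larger relative size. A *chain* is a sequence of servers, each stronger than the next.

### A. Cutting the staircase

**Lemma VI.1.** *We can list $1/\epsilon$ ways of deleting servers, one of which loses at most an $\epsilon$ fraction of the optimal gain. After each, the instance splits into independent pieces, and the servers of each piece form at most $2\lambda/\epsilon$ chains.*

*Proof.* Ignore servers with no thread cell $q_i\le p_j$. Number the maximal server cells by increasing first coordinate, so that their second coordinates decrease. The *index* of server $j$ is the least number of a maximal cell that is at least $p_j$.

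By (3), each maximal cell that is at least $q_i$ shares a coordinate with $q_i$. So there are at most two such cells, and they are consecutive. Hence the servers available to a thread have at most two indices, which are consecutive.

Delete the servers whose index lies in one residue class modulo $1/\epsilon$. Some class carries at most an $\epsilon$ fraction of the optimal gain. Each run of remaining indices forms a piece, and no thread can use two pieces.

Each server shares a coordinate with the maximal cell of its index, again by (3). So the servers of a piece lie on at most $2/\epsilon$ axis-parallel lines. On a line with $p_{j1}$ fixed, the servers with equal $\hat C_{j1}$ form a chain when sorted in decreasing lexicographic order of $(p_{j2},\hat C_{j2})$. The other direction is symmetric. ∎

### B. Solving a piece

**Lemma VI.2.** *If the servers form $w$ chains, a solution with at least $(1-\epsilon)^2$ times the optimal gain and overload $1+6\epsilon$ can be found in time $2^{O(w)}N^{O(1)}$ for fixed $\epsilon$.*

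*Proof.* *Configurations.* Let $\|v\|=\max_kv_k$. The *direction* of $v$ is $v/\|v\|$ with entries rounded up to multiples of $\epsilon$. There are at most $3/\epsilon$ directions. Put $\delta=\epsilon^2/3$. We give each admissible option a category, an amount and a unit vector.

- If $\|v\|\le\delta$, the option is *small*. Its category and unit vector are its direction, and its amount is $\|v\|$.
- Otherwise it is *large*. Its category is its direction together with $\|v\|$ rounded up to a multiple of $\epsilon\delta$. Its unit vector is the product of these two, and its amount is 1.

In both cases $v$ is at most the amount times the unit vector. A *configuration* gives each category a nonnegative budget, which is an integer for large categories and a multiple of $\delta$ for small ones. The budgets times their unit vectors must sum to at most $1+5\epsilon$ in each coordinate. The number $Q$ of configurations depends only on $\epsilon$.

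Every feasible content of a server is within the budgets of some configuration. Indeed, its norms sum to at most 2. So rounding the directions adds at most $2\epsilon$, rounding the large norms adds at most $2\epsilon$, and rounding the budgets adds at most $\epsilon$.

*Blocks.* Starting from the strongest server, cut each chain into blocks of $L=Q/\epsilon$ servers, the last possibly shorter. For some $t\le1/\epsilon$, the $t$-th blocks of all chains carry at most an $\epsilon$ fraction of the optimal gain. Empty them, and move the contents of each later block into the preceding block, server by server. Now every nonempty block numbered at least $t$ has $L$ servers, and the content of each is feasible on the block's weakest server.

Guess $t$ and a configuration for each server in the blocks before $t$. There are at most $Q^{wL/\epsilon}/\epsilon$ guesses. Each of these servers is a *group* by itself. Each full block numbered at least $t$ is also a group, treated as $L$ copies of its weakest server.

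*The linear program.* Let $x_{oG}\ge0$ be the extent to which an admissible option $o$ is placed in group $G$. Let $y_{Gc}\ge0$ be the number of servers of $G$ with configuration $c$. For a single server, $y$ is fixed by the guess. For a block, we require $\sum_cy_{Gc}\le L$.

The variables of each thread sum to at most 1. In each group and category, the total amount placed is at most the total budget given by $y$. We maximize the gain. For the right guess, the optimum is at least $1-\epsilon$ times the optimal gain of the piece.

*Rounding.* Multiply $x$, and the variables $y$ of the blocks, by $1-\epsilon$. Round the latter up. A block then needs at most $(1-\epsilon)L+Q=L$ servers, so we can give the configurations to actual servers. Spread each $x_{oG}$ over the servers of $G$ in proportion to their budgets for its category. Call a server together with a category a *bin*. The fractional amount in each bin is within its budget.

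We finish with the rounding of Shmoys and Tardos [20]. In each bin, sort the fractional options by decreasing amount and cut them into seats of mass 1, the last possibly lighter. This is a fractional matching of threads to seats, so we can find an integral matching with at least the same gain.

A large bin has no more seats than its budget. In a small bin, the option in each seat after the first has amount at most the fractional amount in the preceding seat. So the bin exceeds its budget by at most $\delta$. The relative load of each server is therefore at most $1+5\epsilon+(3/\epsilon)\delta=1+6\epsilon$. ∎

**Theorem VI.3.** *For at most two resources, arbitrary servers and concave Leontief utilities, AA has a deterministic PTAS. For nonconcave Leontief utilities, the same guarantee holds with overload $1+\epsilon$.*

*Proof.* For $d=1$, duplicate the resource. Apply Lemma V.2, try all deletions of Lemma VI.1, and solve each piece by Lemma VI.2. For fixed $\epsilon$ we have $w\le2\lambda/\epsilon=O(\log n)$, so the time is polynomial. We obtain utility $(1-O(\epsilon))\mathrm{OPT}$ with overload $1+O(\epsilon)$, and finish as in Theorem V.9. ∎

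## VII. Conclusion

For concave Leontief utilities on heterogeneous servers, we have determined when AA has an approximation scheme. Two resources admit a polynomial scheme. Three admit a quasi-polynomial scheme and, under ETH, no polynomial one. Four make the problem APX-hard, as do two resources with general concave utilities.

The exponents in our running times are large, so the schemes are not practical as they stand. For three resources, the best exponent at a small fixed $\epsilon$ lies between $(\log N)^{1-o(1)}$, under ETH, and $(\log N)^{O(1)}$. It also remains open whether two resources admit a scheme with running time $f(\epsilon)N^{O(1)}$, and what the best constant ratio is for four.
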